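\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort]{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A sharp elasticity threshold for fixed tolls in day-to-day congestion pricing on stochastic BPR networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Day-to-day congestion pricing with random and elastic demand leads to Markov decision processes that are too large to solve on realistic networks. This paper determines when fixed tolls can replace them. We consider arbitrary networks whose links can all be tolled and have BPR travel times with a common exponent $a\ge1$. Traffic is in Wardrop equilibrium on each day. The demand of each origin-destination pair is Poisson and responds, with elasticity at most $\eps$, to a weighted average of past trip prices. We assume that each pair makes at least one trip per day at the system optimum. If $\eps<1+1/a$, the average daily welfare under fixed marginal-cost tolls falls short of that of the best dynamic policy by at most the price of a constant number of trips per pair. The constant depends only on $a$ and $\eps$. The threshold is sharp: for $\eps>1+1/a$ there is a one-link network on which every fixed toll has a loss proportional to the traffic volume. An explicit feedback toll has bounded loss at every elasticity. For isoelastic demand with $a\eps\ge2$, we also find the exact worst-case price increase that fixed tolls need to stabilize a steady state at large volumes. It is always below $32.2\%$. The proofs rest on a new inequality between two multi-commodity Wardrop equilibria.
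\end{abstract}

\section{Introduction}
Marginal-cost tolls make the static equilibrium of a road network socially optimal \citep{bmw}. Travelers, however, decide whether to travel from what they experienced on earlier days, and traffic need not settle at that equilibrium. This has motivated tolls that change from day to day. \cite{s02,s05} showed that tolls which track the current marginal cost guide continuous-time adjustment processes to the optimum. \cite{rb} formulated discrete-time pricing with fixed demand as a Markov decision process (MDP). \cite{ghu} introduced the model from which this paper starts. In it, traffic is in Wardrop equilibrium on each day, and the next day's demand is Poisson with mean inversely proportional to the current travel cost. They gave sufficient conditions for Bellman's equation under piecewise linear approximations of the Bureau of Public Roads (BPR) functions. In examples with demand truncated at about fifteen trips, they found the optimal tolls to be highest on days of low demand.

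The size of these MDPs grows exponentially with the network, so it matters how much they gain over a toll that never changes. \cite{jde} bound the gap between static and dynamic tolls for within-day bottleneck and macroscopic models. For a continuous-time network model with one origin-destination (OD) pair, \cite{cm} observed in simulations that information delays can make flow-dependent marginal-cost tolls oscillate while constant ones remain stable. We know of no guarantee for fixed tolls against the optimal day-to-day policy on general networks with lagged elastic demand.

A linear calculation suggests an answer. On one link the demand follows a cobweb process \citep{ez}. Suppose that congestion delay makes up a share $s$ of the trip price, the BPR exponent is $a$, and the demand elasticity is $\eps$. A small disturbance is then multiplied by $-sa\eps$ each day. A fixed marginal-cost toll keeps $s$ below $1/(a+1)$, which points to the threshold $\eps=1+1/a$. The difficulty is to pass from small disturbances on one link to large ones on a network. When routes are fixed, every price increases with every demand. In that setting \cite{rla} obtained global, delay-independent stability conditions for rate control in terms of elasticities. Route choice destroys this monotonicity \citep{fisk}. \cite{efo} proved that multiplying a single OD demand by $y\ge1$ multiplies its price by at most $y^a$, and they showed that this fails with two pairs. The bounds known for several pairs concern total cost under uniform scaling of demand \citep{efo,tk}, or the sign of the inner product of demand and price changes \citep{dn}.

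Does the one-link threshold nevertheless hold on every network? What can be done beyond it? This study makes the following contributions, for BPR networks with a common exponent under Assumptions \ref{as:bpr}--\ref{as:one}:
\begin{itemize}
\item For $\eps<1+1/a$, fixed marginal-cost tolls lose at most a constant number of trip prices per OD pair per day. The constant does not depend on the topology, the traffic volume or the travelers' memory weights, and slow adjustment is not assumed. Unit-elastic demand is covered for every $a\ge1$.
\item The threshold cannot be raised, even on one link and with the best fixed toll. Tolls that track the current marginal cost can already fail for $\eps>1/a$.
\item A closed-form feedback toll has bounded loss for every $\eps$ as the volume grows. Except on days of extreme demand, it is a nonincreasing function of demand.
\item For isoelastic demand with $a\eps\ge2$, fixed tolls can stabilize any steady state after all prices are multiplied by $(a\eps)^{1/(1+a\eps)}$. No smaller factor works on all networks.
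\end{itemize}
Section \ref{sec:prob} defines the problem. Section \ref{sec:meth} states and proves the results, Section \ref{sec:num} illustrates them, and Section \ref{sec:conc} concludes. The appendices contain two technical proofs and an extension to time-varying demand.

\section{Problem Statement}\label{sec:prob}
Consider a finite network with links $e$ and OD pairs $k$, each pair having a finite nonempty set of routes. The travel time on link $e$ at flow $f_e$ is $c_e(f_e)$. All travelers have the same value of time, and tolls are measured in time units. Under a toll $u_e$ the \emph{price} of the link is $p_e=c_e(f_e)+u_e$. The price of a route $P$ is $p(P)=\sum_{e\in P}p_e$, and $\pi_k$ denotes the least route price of pair $k$.

On each day the demands $x=(x_k)$ are routed as a divisible flow in Wardrop equilibrium, so that pair $k$ uses only routes of price $\pi_k$. The equilibrium link flows minimize $\sum_e(\int_0^{f_e}c_e+u_ef_e)$ among the flows that carry $x$ \citep{bmw}. For the strictly increasing travel times used below, they are unique and continuous in $x$.

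\subsection{State space}
The state on day $t\ge1$ consists of the demands $x(t)$ and the past prices. Pair $k$ remembers the price
\[
\hat\pi_k(t)=\sum_{j\ge1}\omega_{kj}\pi_k(t-j),\qquad \omega_{kj}\ge0,\quad\sum_j\omega_{kj}=1,\quad\sum_jj\omega_{kj}<\infty .
\]
This includes one-day memory ($\omega_{k1}=1$), delays, moving averages and exponential smoothing. The initial history $(\pi_k(t))_{t\le0}$ is any sequence in a compact subset of $(0,\infty)$.

\subsection{Action space}
After observing the state, the agency chooses link tolls $u(t)\ge0$. A \emph{policy} is any rule for doing so, possibly randomized and history dependent. A \emph{fixed toll} is a policy with $u(t)=\tau$ for all $t$.

\subsection{Transition probabilities}
Given the past, $x_k(t)$ is Poisson with mean $m_k(t)=D_k(\hat\pi_k(t))$, where $D_k$ is the demand function of pair $k$. Different pairs need not be independent. On one link, with one-day memory and $D(p)=\theta/p$, this is the transition law of \cite{ghu}. On larger networks they use one aggregate demand, whereas here each pair responds to its own price.

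\subsection{Costs}
We interpret $D_k(p)$ as the expected number of potential trips worth more than $p$. A trip is made if it is worth more than the remembered price. Up to an additive constant, the expected value of the trips made at remembered price $p$ is $U_k(p)=pD_k(p)+\int_p^1D_k(v)\,dv$. The welfare on day $t$ is this benefit less the total system travel time,
\[
W_t=\sum_kU_k(\hat\pi_k(t))-\sum_ef_e(t)c_e(f_e(t)).
\]
Tolls are transfers in this criterion. \cite{ghu} instead minimize a travel cost that includes the tolls. Theorem \ref{th:markup} treats such toll-inclusive prices.

\begin{definition}
A \emph{steady state} of a fixed toll $\tau$ is an equilibrium $(x^*,f^*,p^*,\pi^*)$ under $\tau$ with $x_k^*=D_k(\pi_k^*)$ for all $k$. Its \emph{congestion shares} are $s_e=(c_e(f_e^*)-c_e(0))/p_e^*$, and its \emph{expenditures} are $w_k=x_k^*\pi_k^*$. It is a \emph{system optimum} if $\tau_e=f_e^*c_e'(f_e^*)$ for all $e$. In that case the toll is denoted by $\tau^*$.
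\end{definition}
A system optimum exists under the assumptions below. Indeed, let $\pi(x)$ be the equilibrium prices for the link costs $c_e(f)+fc_e'(f)$. The map $x\mapsto(D_k(\pi_k(x)))_k$ is continuous and bounded, so Brouwer's theorem applies.

\subsection{Objective}
Let $W^*=\sum_kU_k(\pi_k^*)-\sum_ef_e^*c_e(f_e^*)$ at the system optimum. The agency minimizes the average loss
\[
J(\mu)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E\,[W^*-W_t]
\]
over policies $\mu$, and $J^*=\inf_\mu J(\mu)$. The instance \emph{at scale} $n\ge1$ has demand functions $nD_k$ and travel times $c_e(f/n)$. Scaling multiplies steady-state flows and total travel time by $n$. It leaves prices, tolls and congestion shares unchanged.

\section{Solution methodology}\label{sec:meth}
We first state the assumptions and the results. We then prove an inequality between two equilibria and turn it into a Lyapunov function for the day-to-day process.

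\subsection{Conditions for fixed tolls to suffice}
\begin{assumption}\label{as:bpr}
$c_e(f)=\alpha_e+\beta_ef^a$ with $\alpha_e,\beta_e>0$ and a common real exponent $a\ge1$.
\end{assumption}
\begin{assumption}\label{as:el}
Each $D_k:(0,\infty)\to(0,\infty)$ is nonincreasing and has elasticity at most $\eps>0$, meaning that $p^\eps D_k(p)$ is nondecreasing.
\end{assumption}
\begin{assumption}\label{as:one}
The steady state under consideration has $x_k^*\ge1$ for all $k$.
\end{assumption}
The last assumption holds at all large scales. Prices are bounded below by free-flow times, so in a given instance the means $m_k(t)$ are bounded under every policy.

Relative to a steady state, we write
\[
y_k=\frac{x_k}{x_k^*},\qquad \bar y_k=\frac{m_k}{x_k^*},\qquad z_k=\frac{\pi_k}{\pi_k^*},\qquad \hat z_k=\frac{\hat\pi_k}{\pi_k^*},\qquad \Lambda(\xi)=\xi^2+|\xi|^{a+1}.
\]
Fix route flows for the steady state, and let $f_{ek}^*$ be the flow of pair $k$ on link $e$. The \emph{feedback policy} of this steady state is
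\begin{equation}\label{eq:fb}
\tilde f_e=\sum_ky_kf_{ek}^*,\qquad M=\max\Big\{1,\max_e\frac{c_e(\tilde f_e)}{p_e^*}\Big\},\qquad u_e=Mp_e^*-c_e(\tilde f_e)\ge0 .
\end{equation}
While $M=1$, each toll is nonincreasing in each demand. The following theorem is the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:bpr}--\ref{as:one} hold, with starred quantities referring to the system optimum.
\begin{enumerate}
\item[(a)] If $\eps<1+1/a$, there is a constant $C$ depending only on $a$ and $\eps$ such that
\[
0\le J^*\le J(\tau^*)\le C\sum_k\pi_k^* .
\]
For $\eps=1+1/a$ the same holds with a constant that depends on the instance but not on its scale.
\item[(b)] If $\eps>1+1/a$, there are a one-link instance with one-day memory and a constant $c>0$ such that, at all large scales $n$, every fixed toll has $J\ge cn$.
\item[(c)] For every $\eps$, the feedback policy \eqref{eq:fb} has
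\[
J\le C\sum_k\pi_k^*+C\Big(\sum_kw_k\Big)\sum_ke^{-cx_k^*},
\]
where $C,c>0$ depend only on $a$ and $\eps$. In particular, $J^*$ stays bounded as $n\to\infty$.
\item[(d)] If $\eps>1/a$, there are a one-link instance with one-day memory and a constant $c>0$ such that the flow-dependent toll $u(t)=f(t)c_e'(f(t))$ has $J\ge cn$ at all large scales.
\end{enumerate}
\end{theorem}

Part (a) comes from a stability criterion that applies to other tolls as well.

\begin{theorem}\label{th:stab}
Let Assumptions \ref{as:bpr}--\ref{as:one} hold for a steady state of a fixed toll $\tau$. Suppose that $s_e<s\le1/2$ for all $e$ and that $sa\eps<1$. Then under $\tau$, for every $N$,
\[
\sum_{t=1}^N\sum_kw_k\,\E\Big[\Lambda(y_k(t)-1)+\min\{|z_k(t)-1|,(z_k(t)-1)^2\}\Big]\le C_0+CN\sum_k\pi_k^* .
\]
Here $C$ depends only on $a,\eps,s$, and $C_0$ does not depend on $N$. Without noise, that is, if $x_k(t)=m_k(t)$, demands and prices converge to the steady state from every initial history.
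\end{theorem}

When congestion shares are too large, fixed tolls can still stabilize traffic by raising prices. The next result gives the exact worst-case increase.

\begin{theorem}\label{th:markup}
Let Assumption \ref{as:bpr} hold, and let $D_k(p)=\theta_kp^{-\eps}$ with $a\eps\ge2$. Take a steady state of any fixed toll, with prices $\pi_k^\circ$ and all congestion shares below $s_0$, where $1/(a\eps)<s_0\le1$. Put
\[
\rho=(s_0a\eps)^{1/(1+a\eps)} .
\]
\begin{enumerate}
\item[(a)] Under a suitable fixed toll, the upper long-run average of $\E|\pi_k(t)-\rho\pi_k^\circ|$ at scale $n$ is $O(n^{-1/2})$ for every $k$.
\item[(b)] Under the feedback policy of the given steady state, the same holds with $\pi_k^\circ$ in place of $\rho\pi_k^\circ$.
\item[(c)] For each $\rho'<\rho$ there is a one-link instance of this kind in which, at all large scales, the long-run average of $\E\pi(t)$ is at least $\rho'\pi^\circ$ under every fixed toll.
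\end{enumerate}
\end{theorem}
The choice $s_0=1$ is allowed for every steady state, and $\rho\le\max_{\sigma>0}\sigma^{1/(1+\sigma)}<1.322$.

\subsection{Comparison of two equilibria}
Fix $s\in(0,1/2]$. Put $\kappa=1/a$, $R(z)=1+(z-1)/s$ and $R_a=a+\sqrt{a^2+1}$. Note that $R_a\ge R_1=1+\sqrt2$. For $R>0$ define
\[
\chi(R)=\begin{cases}(R-1)R^{-\kappa},&R\le R_a,\\[2pt] \chi(R_a)\dfrac{1+R}{1+R_a},&R>R_a,\end{cases}
\qquad A(R)=\chi(R)R^\kappa .
\]
For $R\ge1$ define $B(R)=\int_1^RA(r)\,dr/r$ and $B_0(R)=R-1-\log R$. Then $B=B_0$ on $[1,R_a]$, and $B(R)/R^{1+\kappa}$ has a positive limit at infinity.

\begin{lemma}\label{lem:chi}
\begin{enumerate}
\item[(i)] $\chi$ is increasing and concave, and $\chi(R(z))/z$ is nondecreasing for $z>1-s$.
\item[(ii)] $A$ and $B$ are increasing and convex.
\item[(iii)] $B_0(R)\le B(R)\le B_0(R)+(R-R_1)_+^3/42$ for $R\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
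The function $R^{1-\kappa}-R^{-\kappa}$ is increasing and concave. For $R>1$, its ratio to $1+R$ has logarithmic derivative $2/(R^2-1)-\kappa/R$. This is positive on $(1,R_a)$ and zero at $R_a$. Thus the second piece of $\chi$ is the tangent to the first, so $\chi$ is $C^1$, increasing and concave. Also, $\chi(R)/(1+R)$ is nondecreasing on $[1,\infty)$. Since $s\le1/2$, the function $(1+R(z))/z$ is nondecreasing. This proves the last claim of (i) for $z\ge1$. For $z<1$, the value $\chi(R(z))$ is negative, and both $|\chi(R(z))|$ and $1/z$ decrease.

The $C^1$ function $A$ equals $R-1$ up to $R_a$. Beyond $R_a$ it is a positive multiple of $R^\kappa+R^{1+\kappa}$, which is increasing and convex on $[1,\infty)$. So $A$ is increasing and convex, and $A(R)\ge R-1$. It follows that $B\ge B_0$ and that $B'(R)=\frac{A(R)}{R-1}\cdot\frac{R-1}R$ is increasing.

Finally, the maximum of $(R-1)/(R(R+1))$ over $R\ge1$ is $R_1^{-2}$. For $r>R_a$ we have $r^{\kappa-1}\le R_a^{\kappa-1}$, so $B'(r)\le(1+r)/R_1^2$. Hence
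\[
B'(r)-B_0'(r)\le\frac{1+r}{R_1^2}-1+\frac1r=\frac{(r-R_1)^2}{R_1^2\,r}\le\frac{(r-R_1)^2}{14},
\]
because $R_1^3>14$. Integration gives (iii).
\end{proof}

On one link with congestion share $s$, a demand ratio $y$ and a price ratio $z$ satisfy $y=R(z)^\kappa$. On a network, individual pairs can be far from this relation. The next inequality limits how far they can be in aggregate.

\begin{proposition}\label{pr:net}
Let Assumption \ref{as:bpr} hold. Let $(x^*,f^*,p^*,\pi^*)$ be an equilibrium with all $x_k^*>0$ and $\beta_e(f_e^*)^a<sp_e^*$ for all $e$. Let $(x,f,p,\pi)$ be an equilibrium for any demand $x\ge0$ under the same tolls. Then $z_k>1-s$ for all $k$, and
\begin{equation}\label{eq:net}
\sum_kx_k^*\pi_k^*\,\chi(R(z_k))\big(y_k-R(z_k)^\kappa\big)\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
For each link put
\[
r_e=R(p_e/p_e^*)=1+\frac{\beta_e\big(f_e^a-(f_e^*)^a\big)}{sp_e^*}>0 .
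\]
If $f_e^*>0$, then $r_e$ lies between $1$ and $(f_e/f_e^*)^a$. If $f_e^*=0$, then $r_e\ge1$. In both cases $(r_e-1)(f_e-f_e^*r_e^\kappa)\ge0$. Since $\chi(r)$ has the sign of $r-1$,
\begin{equation}\label{eq:link}
f_e\chi(r_e)\ge f_e^*A(r_e).
\end{equation}
For a route $P$ put $z_P=p(P)/p^*(P)$. Then $R(z_P)$ is the average of the $r_e$, $e\in P$, with weights proportional to $p_e^*$. In particular, $z_P>1-s$.

Let $P$ be a cheapest route of pair $k$ at the prices $p$. Then $p(P)=\pi_k$ and $p^*(P)\ge\pi_k^*$, so $1-s<z_P\le z_k$. Jensen's inequality and Lemma \ref{lem:chi}(i) give
\[
\sum_{e\in P}p_e^*\chi(r_e)\le p^*(P)\chi(R(z_P))=\pi_k\frac{\chi(R(z_P))}{z_P}\le\pi_k\frac{\chi(R(z_k))}{z_k}=\pi_k^*\chi(R(z_k)).
\]
Now let $P$ be a cheapest route at the prices $p^*$. Then $p^*(P)=\pi_k^*$ and $z_P\ge z_k$. Jensen's inequality and Lemma \ref{lem:chi}(ii) give
\[
\sum_{e\in P}p_e^*A(r_e)\ge\pi_k^*A(R(z_P))\ge\pi_k^*A(R(z_k)).
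\]
Sum the first bound against the route flows of the unstarred equilibrium, and the second against those of the starred one. With \eqref{eq:link} we obtain
\[
\sum_kx_k\pi_k^*\chi(R(z_k))\ge\sum_ep_e^*f_e\chi(r_e)\ge\sum_ep_e^*f_e^*A(r_e)\ge\sum_kx_k^*\pi_k^*A(R(z_k)).\qedhere
\]
\end{proof}

\subsection{Lyapunov functions}
We use \eqref{eq:net} as a dissipation inequality, in the spirit of passivity arguments for flow control \citep{wa}. Define a function of the price ratio and a function of the demand ratio by
\[
\Psi(z)=\begin{cases}B(R(z)),&z\ge1,\\ B(z^{-1/s}),&0<z\le1,\end{cases}
\qquad \Phi(y)=\sup_{z>1-s}H(y,z)\quad(y\ge0),
\]
where
\[
H(y,z)=\Psi(z)+a\chi(R(z))\big(y-R(z)^\kappa\big).
\]
Both pieces of $\Psi$ are convex with minimum $0$ at $z=1$, so $\Psi$ is convex. It is of exact order $(z-1)^2$ near $1$, of order $z^{-1/s}$ near $0$, and of order $z^{1+\kappa}$ at infinity. As a supremum of affine functions, $\Phi$ is convex and lower semicontinuous. Also $\Phi(y)\ge H(y,1)=0$. In the setting of Proposition \ref{pr:net}, with $w_k=x_k^*\pi_k^*$,
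\begin{equation}\label{eq:diss}
\sum_kw_k\Psi(z_k)\le\sum_kw_kH(y_k,z_k)\le\sum_kw_k\Phi(y_k).
\end{equation}
So traffic assignment does not amplify deviations measured in this way. To show that the demand response shrinks them, we need a scalar inequality, which is proved in Appendix \ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
For $0<s\le1/2$, $0\le v<1$ and $r\ge0$,
\[
B\big((1-sv)^{-1/s}\big)+\frac vs\log(1+sr)+v\log(1-v)\le B_0(1+r).
\]
\end{lemma}

Until the end of Section \ref{sec:fixed}, $c$ and $C$ denote positive constants that depend only on $a,\eps,s$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(i)] $\Phi(y)=B(y^a)$ for $y\ge1$, and $\Phi(\zeta^{-1/(as)})\le\Psi(\zeta)$ for all $\zeta>0$.
\item[(ii)] $c\Lambda(y-1)\le\Phi(y)\le C\Lambda(y-1)$ for all $y\ge0$.
\item[(iii)] If $\gamma=sa\eps\le1$ and $\bar y$ lies between $1$ and $\zeta^{-\eps}$, then $\Phi(\bar y)\le\gamma\Psi(\zeta)$.
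\end{enumerate}
\end{lemma}
\begin{proof}
(i) On $[1,\infty)$ the function $B(y^a)$ has the increasing derivative $a\chi(y^a)$. For $z\ge1$, its tangent at $R(z)^\kappa$ is $H(\cdot,z)$. Therefore
\begin{equation}\label{eq:h1}
H(y,z)\le B(y^a)\qquad(y\ge1,\ z\ge1),
\end{equation}
with equality when $R(z)=y^a$.

Next let $z=1-sv$ with $0<v<1$, let $\zeta=1+sr\ge1$, and let $y=\zeta^{-1/(as)}$. Then $R(z)=1-v$. The inequality $q-1\ge\log q$ and Lemma \ref{lem:scalar} give
\begin{equation}\label{eq:h2}
\begin{split}
H(y,z)&=\Psi(z)-av\big(y(1-v)^{-\kappa}-1\big)\\
&\le B\big((1-sv)^{-1/s}\big)+\frac vs\log(1+sr)+v\log(1-v)\le B_0(1+r)\le\Psi(\zeta).
\end{split}
\end{equation}
Taking $y=1$ in \eqref{eq:h1} and \eqref{eq:h2} shows that $H(1,z)\le0$ for all $z$. The function $H(\cdot,z)$ decreases if $z<1$ and increases if $z>1$. Hence $H(y,z)\le0$ whenever $(y-1)(z-1)\le0$. Together with \eqref{eq:h1} and \eqref{eq:h2}, this proves the first claim, and the second for $\zeta\ge1$. For $\zeta<1$ the first claim gives $\Phi(\zeta^{-1/(as)})=B(\zeta^{-1/s})=\Psi(\zeta)$.

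(ii) For $y\ge1$, both bounds follow from (i) and the behavior of $B$ at $1$ and at infinity. Let $y<1$. Choosing $z$ with $R(z)^\kappa=(1+y)/2$ gives $\Phi(y)\ge(1-y)^2/4$. We have $H(0,z)\le0$ for $z\ge1$ and $H(0,z)\le\Psi(1-s)+a$ for $z<1$. So $\Phi(0)$ is finite, and by convexity $\Phi$ is bounded on $[0,1]$. Near $1$, part (i) gives $\Phi(y)\le\Psi(y^{-as})\le C(1-y)^2$.

(iii) Since $\Phi$ is convex with minimum at $1$, we have $\Phi(\bar y)\le\Phi(\zeta^{-\eps})$. For $q\ge1$ we have $1\le q^\gamma\le1+\gamma(q-1)$, so convexity gives $\Psi(q^\gamma)\le\gamma\Psi(q)$ and $\Phi(q^\gamma)\le\gamma\Phi(q)$. If $\zeta\ge1$, then (i) gives $\Phi(\zeta^{-\eps})\le\Psi(\zeta^\gamma)\le\gamma\Psi(\zeta)$. If $\zeta<1$, take $q=\zeta^{-1/(as)}$. Then $\Phi(\zeta^{-\eps})=\Phi(q^\gamma)\le\gamma\Phi(q)=\gamma\Psi(\zeta)$.
\end{proof}

We now account for the randomness of demand. A Poisson variable $X$ with mean $m$ satisfies $\E|X-m|^q\le C_q(m+m^{q/2})$ for $q\ge2$. This is the Poisson limit of the inequality of \cite{ros} for sums of Bernoulli variables. Thus, if $x^*\ge1$ and $x^*Y$ is Poisson with mean $x^*\bar y$, then
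\begin{equation}\label{eq:mom}
\E\Lambda(Y-\bar y)\le C\big(1+\bar y^{(a+1)/2}\big)/x^* .
\end{equation}

\begin{lemma}\label{lem:noise}
For such $Y$ and each $\eta>0$, we have $\E\Phi(Y)\le(1+\eta)\Phi(\bar y)+C_\eta/x^*$, where $C_\eta$ depends only on $a,s,\eta$.
\end{lemma}
\begin{proof}
We first show that, for all $y,\bar y\ge0$ and $\xi=y-\bar y$,
\begin{equation}\label{eq:pt}
\Phi(y)\le(1+\eta/2)\Phi(\bar y)+C_\eta\Lambda(\xi).
\end{equation}
Let $h\in(0,1)$. If $\xi\ge-h\bar y$, write $y=(1-h)\bar y+h(\bar y+\xi/h)$. Convexity and Lemma \ref{lem:phi}(ii) give
\[
\Phi(y)\le\Phi(\bar y)+Ch\,\Lambda(\bar y-1+\xi/h)\le(1+Ch)\Phi(\bar y)+Ch^{-a}\Lambda(\xi).
\]
If $\xi<-h\bar y$, then $y<\bar y$ and $\Phi(y)\le\max\{\Phi(0),\Phi(\bar y)\}$. When $\bar y\ge h$, we have $\Lambda(\xi)\ge h^4$, so $\Phi(0)\le\Phi(0)h^{-4}\Lambda(\xi)$. When $\bar y<h$ and $h$ is small, lower semicontinuity at $0$ and $\Phi(0)>0$ give $\Phi(0)\le(1+\eta/2)\Phi(\bar y)$. A small enough $h$ therefore proves \eqref{eq:pt}.

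By \eqref{eq:mom} and Lemma \ref{lem:phi}(ii), $\E\Lambda(Y-\bar y)\le C(1+\Phi(\bar y)^{1/2})/x^*$. Take expectations in \eqref{eq:pt}, and use $x^*\ge1$ and
\[
CC_\eta\,\Phi(\bar y)^{1/2}/x^*\le\frac\eta2\Phi(\bar y)+\frac{(CC_\eta)^2}{2\eta(x^*)^2}.\qedhere
\]
\end{proof}

\subsection{Fixed tolls}\label{sec:fixed}
\begin{proof}[Proof of Theorem \ref{th:stab}]
Put
\[
V_t=\sum_kw_k\Psi(z_k(t)),\qquad \hat V_t=\sum_kw_k\Psi(\hat z_k(t)),\qquad S_t=\sum_kw_k\Phi(y_k(t)).
\]
All three have finite expectations, because the demand means are bounded. By \eqref{eq:diss}, $V_t\le S_t$. By Assumption \ref{as:el}, $\bar y_k(t)$ lies between $1$ and $\hat z_k(t)^{-\eps}$. Choose $\eta>0$ with $\gamma'=(1+\eta)sa\eps<1$. Lemmas \ref{lem:phi}(iii) and \ref{lem:noise} give
\begin{equation}\label{eq:drift}
\E V_t\le\E S_t\le\gamma'\E\hat V_t+C\sum_k\pi_k^* .
\end{equation}
Convexity gives $\Psi(\hat z_k(t))\le\sum_j\omega_{kj}\Psi(z_k(t-j))$. Hence
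\[
\sum_{t=1}^N\hat V_t\le\sum_{t=1}^NV_t+\sum_kw_k\Big(\sum_jj\omega_{kj}\Big)\sup_{t\le0}\Psi(z_k(t)),
\]
and the last term is finite. Summing \eqref{eq:drift} over $t$ and using $\gamma'<1$, we get
\begin{equation}\label{eq:sum}
\sum_{t=1}^N\E\,[S_t+V_t+\hat V_t]\le C_0+CN\sum_k\pi_k^* .
\end{equation}
The stated bound follows from Lemma \ref{lem:phi}(ii) and $\Psi(z)\ge c\min\{|z-1|,(z-1)^2\}$. Without noise, the last term of \eqref{eq:drift} is absent. Then $\sum_t(S_t+V_t)<\infty$, so $y_k(t)\to1$ and $z_k(t)\to1$.
\end{proof}

The next lemma converts deviations into welfare losses.

\begin{lemma}\label{lem:loss}
Relative to the system optimum, every policy satisfies
\[
\E\,[W^*-W_t]=\E\Big[\sum_k\Gamma_k(t)+\Delta(t)\Big],\qquad \Gamma_k=\int_{\pi_k^*}^{\hat\pi_k}\big(D_k(v)-D_k(\hat\pi_k)\big)\,dv,
\]
where $0\le\Gamma_k\le w_k|\hat z_k-1||\bar y_k-1|$ and $\Delta\ge0$. If the day's toll is $\tau^*$, or if its link flows are the flows $\tilde f$ of \eqref{eq:fb}, then $\Delta\le C\sum_kw_k\Lambda(y_k-1)$ with $C$ depending only on $a$.
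\end{lemma}
\begin{proof}
By the definition of $U_k$, we have $\Gamma_k=U_k(\pi_k^*)-U_k(\hat\pi_k)+\pi_k^*(m_k-x_k^*)$. Its bounds follow from the monotonicity of $D_k$. For a flow $f$ that carries $x$, put
\[
\Delta(f)=\sum_e\big(f_ec_e(f_e)-f_e^*c_e(f_e^*)\big)-\sum_k\pi_k^*(x_k-x_k^*).
\]
Then $W^*-W_t=\sum_k\Gamma_k+\Delta+\sum_k\pi_k^*(x_k-m_k)$, and the last sum has mean zero.

Since $p_e^*=\alpha_e+(a+1)\beta_e(f_e^*)^a$ and $\sum_ep_e^*f_e^*=\sum_k\pi_k^*x_k^*$, we can write $\Delta=\Delta_1+\Delta_2$ with
\begin{align*}
\Delta_1(f)&=\sum_e\beta_e\big(f_e^{a+1}-(f_e^*)^{a+1}-(a+1)(f_e^*)^a(f_e-f_e^*)\big)\ge0,\\
\Delta_2(f)&=\sum_ep_e^*f_e-\sum_k\pi_k^*x_k\ge0 .
\end{align*}
The flow $\tilde f$ carries $x$ on routes that are cheapest at $p^*$, so $\Delta_2(\tilde f)=0$. Under $\tau^*$, the objective minimized by the equilibrium equals $\Delta_1/(a+1)+\Delta_2$ plus a term that depends only on $x$. The equilibrium $f$ therefore satisfies
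\[
\Delta(f)\le\Delta_1(f)+(a+1)\Delta_2(f)\le\Delta_1(\tilde f)=\Delta(\tilde f).
\]
Let $\vartheta(y)=y^{a+1}-1-(a+1)(y-1)$, so that $0\le\vartheta(y)\le C\Lambda(y-1)$. Jensen's inequality on each link with $f_e^*>0$ gives
\[
\Delta_1(\tilde f)\le\sum_e\beta_e(f_e^*)^a\sum_kf_{ek}^*\vartheta(y_k)\le\frac1{a+1}\sum_kw_k\vartheta(y_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Lemma \ref{lem:loss} gives $J^*\ge0$. At the system optimum, $s_e<1/(a+1)\le1/2$ for all $e$. If $\eps<1+1/a$, take $s=1/(a+1)$. If $\eps=1+1/a$, take $s$ strictly between $\max_es_e$ and $1/(a+1)$; this choice does not depend on the scale. In both cases $sa\eps<1$, so \eqref{eq:sum} holds.

Since $\eps<1/s$, comparing orders at $0$, $1$ and $\infty$ shows that $|z-1||z^{-\eps}-1|\le C\Psi(z)$ for all $z>0$. Lemma \ref{lem:loss} now gives $\E[W^*-W_t]\le C\,\E[\hat V_t+S_t]$, and \eqref{eq:sum} completes the proof.
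\end{proof}

No policy can improve on the order $\sum_k\pi_k^*$ in general. Take one link with travel time $\alpha+b(f/n)^a$, where $\alpha+(a+1)b=1$, and let $D(1)=n\ge1$. Then $\pi^*=1$, and Bernoulli's inequality gives $\Delta=bn\vartheta(y)\ge abn(y-1)^2$. The conditional mean of $\Delta$ is thus at least $ab(m+(m-n)^2)/n\ge3ab/4$. Disjoint copies of this link give $J^*\ge\frac34ab\sum_k\pi_k^*$.

\subsection{Feedback tolls}
\begin{proof}[Proof of Theorems \ref{th:main}(c) and \ref{th:markup}(b)]
Let stars refer to the steady state used in \eqref{eq:fb}. Under these tolls, the flow $\tilde f$ has link prices $Mp^*$ and uses only cheapest routes. It is therefore the equilibrium, and $z_k(t)=M(t)\ge1$ for all $k$ and all $t\ge1$.

The weight of the initial history in $\hat z_k(t)$ tends to zero. So $\hat z_k(t)\ge1-o(1)$ and $\bar y_k(t)\le1+o(1)$ as $t\to\infty$, with deterministic error terms. Since $\tilde f_e\le f_e^*\max_ky_k$, we have
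\begin{equation}\label{eq:M}
M-1\le\sum_k(y_k^a-1)_+ .
\end{equation}
In particular, $\E M(t)$ is bounded in $t$. With $\delta=\limsup_t\E[M(t)-1]$, it follows that
\[
\limsup_t\E|\hat z_k(t)-1|\le\delta .
\]
At scale $n$, \eqref{eq:M}, \eqref{eq:mom} and $\bar y_k\le1+o(1)$ give $\delta=O(n^{-1/2})$. This proves Theorem \ref{th:markup}(b).

At the system optimum, $p_e^*=\alpha_e+(a+1)\beta_e(f_e^*)^a$. Hence $M=1$ unless some $y_k$ exceeds $y_0=(a+1)^{1/a}>1$. For large $t$ we have $\bar y_k\le(1+y_0)/2$, and Chernoff's bound gives $\Pr(y_k>y_0)\le e^{-2cx_k^*}$ with $c=c(a)>0$. By the Cauchy--Schwarz inequality,
\[
\delta\le\limsup_t\sum_k\E\big[y_k^a\mathbf 1\{y_k>y_0\}\big]\le C\sum_ke^{-cx_k^*}.
\]
For large $t$ we also have $|\bar y_k-1|\le\min\{1,C|\hat z_k-1|\}$. Therefore $\Gamma_k\le w_k|\hat z_k-1|$, and \eqref{eq:mom} gives $\E\Lambda(y_k-1)\le C(\E|\hat z_k-1|+1/x_k^*)$. Lemma \ref{lem:loss} yields $J\le C\sum_k\pi_k^*+C\delta\sum_kw_k$.
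\end{proof}

\subsection{Limits of fixed tolls}
The lower bounds follow from one fact about a single link, which is proved in Appendix \ref{app:link}.

\begin{lemma}\label{lem:one}
Consider one link with travel time $\alpha+b(f/n)^a$, demand function $np^{-\eps}$ and one-day memory, where $\alpha>0$ and $ba\eps>1$. Put $\rho_b=(ba\eps)^{1/(1+a\eps)}$. With the infimum taken over fixed tolls,
\[
\liminf_{n\to\infty}\ \inf_{\tau\ge0}\ \liminf_{N\to\infty}\frac1N\sum_{t=1}^N\E\min\{\pi(t),2\rho_b\}\ge\rho_b .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}(b) and (d)]
For (b), choose $b$ with $1/(a\eps)<b<1/(a+1)$, and take $\alpha=1-(a+1)b$ in Lemma \ref{lem:one}. The system optimum has $\pi^*=1$, while $\rho_b>1$. Let $q=(1+\rho_b)/2$. We have $\min\{\pi,2\rho_b\}\le q+2\rho_b\mathbf 1\{\pi\ge q\}$. So for large $n$ and every fixed toll, the expected long-run fraction of days with $\pi(t)\ge q$ is at least $(\rho_b-q)/(4\rho_b)$. After each such day,
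\[
\Gamma(t+1)\ge n\int_1^q(v^{-\eps}-q^{-\eps})\,dv .
\]
Lemma \ref{lem:loss} gives $J\ge cn$.

For (d), choose $b$ with $1/(a\eps)<b<1$, the same demand function, and the travel time $1-b+\frac b{a+1}(f/n)^a$. Again $\pi^*=1$. Under the flow-dependent toll, the price is $1-b+b(f/n)^a$. This is the process of Lemma \ref{lem:one} with $\alpha=1-b$ and $\tau=0$, so the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:markup}(a) and (c)]
Let $f^\circ$ and $p^\circ$ be the link flows and prices of the given steady state. Put
\[
\tau_e=\rho p_e^\circ-c_e(\rho^{-\eps}f_e^\circ),
\]
which is nonnegative because $\rho>1$. Multiply all route flows by $\rho^{-\eps}$. Under $\tau$ the link prices become $\rho p^\circ$, so the cheapest routes do not change. The demands become $\rho^{-\eps}D_k(\pi_k^\circ)=D_k(\rho\pi_k^\circ)$. This is therefore a steady state of $\tau$.

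Its congestion shares are the old ones multiplied by $\rho^{-1-a\eps}$, so they are below $1/(a\eps)\le1/2$. At large scales, Theorem \ref{th:stab} applies with any $s$ strictly between their maximum and $1/(a\eps)$. The $w_k$ are proportional to $n$. Hence the long-run average of $\E\min\{|z_k-1|,(z_k-1)^2\}$ is $O(1/n)$, and the Cauchy--Schwarz inequality gives (a).

For (c), choose $b\in(1/(a\eps),s_0)$ with $\rho_b>\rho'$, and apply Lemma \ref{lem:one} with $\alpha=1-b$. The untolled steady state has price $1$ and congestion share $b$.
\end{proof}

\section{Numerical illustration}\label{sec:num}
The numbers below are evaluations of the formulas above for the standard exponent $a=4$. Fixed marginal-cost tolls have bounded loss on every network up to elasticity $1.25$. Flow-dependent marginal-cost tolls can fail at any elasticity above $0.25$. For isoelastic demand with $\eps>1.25$, Theorem \ref{th:markup} with $s_0=1/5$ shows that fixed tolls can hold prices less than $7.2\%$ above their optimal levels at large scales. At unit elasticity, the worst-case factor for an arbitrary steady state is $4^{1/5}\approx1.3195$.

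Table \ref{tab} follows the noise-free process on one link with travel time $0.1+0.18(f/n)^4$, demand function $n/p$ and one-day memory. The optimal price is $1$. The flow-dependent toll falls on a quiet day, which adds to the surge on the next day. The feedback toll rises on a quiet day and prevents the surge. This agrees in direction with the policies computed by \cite{ghu}.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Policy&$\pi(0)$&$\pi(1)$&$\pi(2)$&$\pi(3)$\\
\hline
Flow-dependent marginal-cost toll&1.100&0.715&3.549&0.106\\
Fixed toll $\tau^*=0.72$&1.100&0.943&1.048&0.969\\
Feedback toll \eqref{eq:fb}&1.100&1.000&1.000&1.000\\
\hline
\end{tabular}
\caption{Trip prices after a disturbance of ten percent.}\label{tab}
\end{table}

\section{Conclusions and future directions}\label{sec:conc}
For BPR networks with a common exponent $a$ and lagged Poisson demand of elasticity at most $\eps$, fixed tolls have bounded welfare loss on every network as the volume grows if and only if $\eps\le1+1/a$. Route choice, multiple OD pairs and longer memories do not lower this one-link threshold. Above it, the closed-form policy \eqref{eq:fb} still has bounded loss, so no MDP has to be solved to reach this accuracy.

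Several questions remain. Theorem \ref{th:stab} requires congestion shares below $1/2$, and we do not know whether $sa\eps<1$ suffices for larger shares. Theorem \ref{th:markup} compares fixed tolls with steady states, and it does not cover policies that oscillate on purpose to lower the average price. The proposed tolls require knowledge of the target steady state. Links with different exponents, and route choices that also adjust over several days, are outside the present analysis.

\appendix
\section{Proof of the scalar inequality}\label{app:scalar}
\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Put $K(Q)=(Q-R_1)_+^3/42$, and for $s\in[0,1/2]$ put
\[
Q_s=\exp\int_0^v\frac{dx}{1-sx},\qquad \ell_s=\int_0^r\frac{dx}{1+sx}.
\]
For $s>0$ we have $Q_s=(1-sv)^{-1/s}$ and $\ell_s=s^{-1}\log(1+sr)$. By Lemma \ref{lem:chi}(iii), it suffices to prove
\begin{equation}\label{eq:sc}
B_0(Q_s)+K(Q_s)+v\ell_s-B_0(1+r)\le-v\log(1-v).
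\end{equation}
Both $Q_s$ and $\ell_s$ are convex in $s$, and $B_0+K$ is increasing and convex on $[1,\infty)$. So the left side is convex in $s$, and only $s=0$ and $s=1/2$ need to be checked. Write
\[
T_s(v)=\max_{r\ge0}\{v\ell_s-B_0(1+r)\},\qquad Z_s(v)=-v\log(1-v)-B_0(Q_s)-T_s(v).
\]
We must show that $Z_s(v)\ge K(Q_s)$.

\emph{Case $s=0$.} Here $Q_0=e^v$ and $\ell_0=r$. The maximum is attained at $1+r=1/(1-v)$, and $T_0(v)=-v-\log(1-v)$. Thus
\[
Z_0(v)=v+(1-v)\log(1-v)-(e^v-1-v)=\sum_{j\ge2}\Big(\frac1{j(j-1)}-\frac1{j!}\Big)v^j\ge\frac{v^4}{24}.
\]
Also $Q_0-R_1\le2v-\sqrt2\le v^2$, so $K(Q_0)\le v^6/42\le Z_0(v)$.

\emph{Case $s=1/2$.} Here $Q_{1/2}=(1-v/2)^{-2}$ and $\ell_{1/2}=2\log(1+r/2)$. The function being maximized is strictly concave in $r$. Its maximizer is $r(v)=v-1+\sqrt{1+v^2}\le v+v^2/2$. Hence $T_{1/2}(0)=0$ and
\[
T_{1/2}'(v)=2\log\big(1+r(v)/2\big)\le2\log\big(1+v/2+v^2/4\big)\le v+v^2/4 .
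\]
The last step uses $e^x\ge1+x+x^2/2$ at $x=v/2+v^2/8$. Moreover,
\begin{align*}
\frac d{dv}B_0(Q_{1/2})&=(1-v/2)^{-3}-(1-v/2)^{-1}=\sum_{j\ge1}\frac{j(j+3)}{2^{j+1}}v^j,\\
\frac d{dv}\big[-v\log(1-v)\big]&=\sum_{j\ge1}\Big(1+\frac1j\Big)v^j .
\end{align*}
The coefficients of the first series are $1,\frac54,\frac98,\frac78,\dots$, and they stay below $1$ from $j=4$ on. Therefore $Z_{1/2}'(v)\ge\frac5{24}v^3+\frac38v^4$, and
\[
Z_{1/2}(v)\ge\frac5{96}v^4+\frac3{40}v^5\ge\frac{v^5}8 .
\]
By convexity in $v$, we have $Q_{1/2}\le1+3v$. So $Q_{1/2}-R_1\le3v-\sqrt2\le\frac85v^2$, where the last inequality holds because the discriminant $9-\frac{32}5\sqrt2$ is negative. Thus $K(Q_{1/2})\le v^6/10\le Z_{1/2}(v)$.
\end{proof}

\section{Fixed tolls on a single link}\label{app:link}
\begin{proof}[Proof of Lemma \ref{lem:one}]
Write $\rho=\rho_b$ and $\sigma=a\eps$. Suppose that the lemma fails. Then there are $\delta>0$, a sequence of scales $n\to\infty$, tolls $\tau_n$ and horizons $N_n\ge n^2$ for which the average is at most $\rho-\delta$. Necessarily $\tau_n<\rho$, so we may assume that $\tau_n\to\tau$.

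The process $y(t)=x(t)/n$ is a Markov chain. Given $y(t)=y$, the variable $ny(t+1)$ is Poisson with mean $nG_n(y)$, where $G_n(y)=(\alpha+\tau_n+by^a)^{-\eps}\le\alpha^{-\eps}$. The noise $\xi=y(t+1)-G_n(y)$ has conditional variance $G_n(y)/n$ and conditional fourth moment at most $C/n^2$. The maps $G_n$ converge uniformly to $G(y)=p(y)^{-\eps}$, where $p(y)=\alpha+\tau+by^a$.

Let $\nu_n$ be the average of the laws of $y(1),\dots,y(N_n)$. These measures have bounded means, so a subsequence converges weakly to some $\nu$. For bounded Lipschitz $\varphi$,
\[
\Big|\int\varphi\,d\nu_n-\int\varphi\circ G\,d\nu_n\Big|=O\big(N_n^{-1}+n^{-1/2}+\|G_n-G\|_\infty\big).
\]
So $\nu$ is invariant under $G$. With $\psi(y)=\min\{p(y),2\rho\}$, we also have $\int\psi\,d\nu\le\rho-\delta$.

The map $G\circ G$ is increasing and bounded, so all of its orbits converge. By invariance, $\int\min\{1,|G^{2j+2}(y)-G^{2j}(y)|\}\,d\nu$ does not depend on $j$, and it tends to zero by dominated convergence. Hence $\nu$ is carried by points of period one or two.

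Let $p_1<p_2$ be the prices on an orbit of period two. By Jensen's inequality,
\[
p_2-p_1=b(p_1^{-\sigma}-p_2^{-\sigma})=\int_{p_1}^{p_2}(\rho/p)^{1+\sigma}dp\ge(p_2-p_1)\Big(\frac{2\rho}{p_1+p_2}\Big)^{1+\sigma}.
\]
So $p_1+p_2\ge2\rho$, and $\psi(y)+\psi(G(y))\ge2\rho$ on such an orbit. Since $\int(\psi+\psi\circ G)\,d\nu<2\rho$, the unique fixed point $y^\circ$ of $G$ must satisfy $p(y^\circ)<\rho$ and $\nu(\{y^\circ\})>0$. We show that this is impossible.

We have $|G'(y^\circ)|=(\rho/p(y^\circ))^{1+\sigma}>1$. The fixed points $y_n$ of $G_n$ tend to $y^\circ>0$. So there are $\eta>0$ and $\lambda'\ge\lambda>1$ such that, for large $n$, we have $\lambda\le|G_n'|\le\lambda'$ on $[y_n-\eta,y_n+\eta]\subset(0,\infty)$. Put $d(y)=\min\{|y-y_n|,\eta\}$ and $\eta_0=\eta/(2\lambda')$. Since $G_n$ is monotone, $|G_n(y)-y_n|\ge\lambda d(y)$ for all $y\ge0$. Let $y'$ be the state that follows $y$.

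If $|y-y_n|\le\eta_0$, then $|G_n(y)-y_n|\le\eta/2$. Hence $d(y')=|y'-y_n|$ unless $|\xi|>\eta/2$, and in that event $|y'-y_n|\le2|\xi|$. So
\[
\E\,d(y')^2\ge(G_n(y)-y_n)^2+\frac{G_n(y)}n-4\,\E\big[\xi^2\mathbf 1\{|\xi|>\eta/2\}\big]\ge d(y)^2+\frac cn-\frac C{n^2}.
\]
If $|y-y_n|>\eta_0$, then $d(y')\ge d(y)$ unless $|\xi|>(\lambda-1)\eta_0$. So $\E\,d(y')^2\ge d(y)^2-C/n^2$. Averaging these two bounds over $t=1,\dots,N_n$ gives
\[
\frac cn\,\nu_n\big([y_n-\eta_0,y_n+\eta_0]\big)\le\frac C{n^2}+\frac{\eta^2}{N_n}.
\]
The mass of this interval therefore tends to zero. So $\nu$ vanishes on a neighborhood of $y^\circ$, a contradiction.
\end{proof}

\section{Extension to time-varying demand}\label{app:ns}
\cite{ghu} name non-stationary demand as an open direction. Suppose that the demand functions $D_{k,t}$ are known and satisfy Assumption \ref{as:el} with a common $\eps<1+1/a$. Let starred quantities, $w_k(t)$ and $W_t^*$ refer to the system optimum for day $t\ge0$. Put $q_k(t)=\pi_k^*(t-1)/\pi_k^*(t)$. By Lemma \ref{lem:loss}, no policy has expected welfare above $W_t^*$ on day $t$.

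\begin{proposition}
Let Assumption \ref{as:bpr} hold, let Assumption \ref{as:one} hold on every day, and let memory be one day. There are $\eta_0,C>0$, depending only on $a$ and $\eps$, with the following property. If $|q_k(t)-1|\le\eta_0$ and $w_k(t)\le(1+\eta_0)w_k(t-1)$ for all $k$ and $t\ge1$, then the predetermined tolls $\tau^*(t)$ satisfy
\[
\sum_{t=1}^N\E\,[W_t^*-W_t]\le C_0+C\sum_{t=1}^N\sum_k\big(\pi_k^*(t)+w_k(t)(q_k(t)-1)^2\big),
\]
where $C_0$ does not depend on $N$.
\end{proposition}
\begin{proof}
Take $s=1/(a+1)$, and define $V_t,\hat V_t,S_t$ relative to the optimum of day $t$. The bounds \eqref{eq:drift} and $\E[W_t^*-W_t]\le C\,\E[\hat V_t+S_t]$ concern one day only, so they still hold. Now $\hat z_k(t)=q_k(t)z_k(t-1)$.

The function $F=\Psi^{1/2}$ satisfies $|zF'(z)|\le C(1+F(z))$ for $z\ne1$. Indeed, $F'$ is bounded near $1$, and $|z\Psi'(z)|\le C\Psi(z)$ near $0$ and $\infty$. Integrating in $\log z$ gives $1+F(qz)\le e^{C|\log q|}(1+F(z))$. For any $\eta>0$ and small enough $\eta_0$, it follows that $\Psi(qz)\le(1+\eta)\Psi(z)+C_\eta(q-1)^2$ whenever $|q-1|\le\eta_0$. Hence
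\[
\hat V_t\le(1+\eta)(1+\eta_0)V_{t-1}+C_\eta\sum_kw_k(t)(q_k(t)-1)^2 .
\]
Choose $\eta$ and $\eta_0$ so that $\gamma'(1+\eta)(1+\eta_0)<1$, and sum \eqref{eq:drift} over $t$ as before.
\end{proof}

\end{document}
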